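\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\QED}{\hfill$\square$\par\medskip}

\title{Echo State Condition and Exact Forgetting Laws\\ at the Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
Mayer showed for two transfer functions that a recurrent network keeps the echo state property when the largest singular value of its connectivity equals one, and he bounded the distance of two states by $O(t^{-1/4})$. This paper gives a necessary and sufficient condition for all such matrices and all nondecreasing 1-Lipschitz transfer functions, which may differ from neuron to neuron. The worst case power law is determined with its exact exponent and constant. For Mayer's functions it is $\sqrt{6/(\mu t)}$, where $\mu$ is an explicit fourth moment of the critical modes. For generic critical networks, matching bounds are then proved for individual input sequences. With $\tanh$, a weak input of amplitude $\sigma$ produces a forgetting rate of order $\sigma^{2/3}$ at resonance, $\sigma$ for white noise and $\sigma^2$ off resonance.
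\end{center}

\section*{Notations in formulas}

\begin{tabular}{ll}
$k$, $\nm{\cdot}$ & number of neurons, Euclidean norm\\
$W$, $s_{\max}$ & recurrent matrix, its largest singular value\\
$u_t$, $w^{in}$, $I_t=w^{in}u_t$ & input, input matrix, drive\\
$x_t$, $z_t$ & state, argument of the transfer functions\\
$y_t$, $\delta_t=y_t-x_t$ & second state with the same drive, difference\\
$h_t=W\delta_{t-1}$ & difference before the transfer functions act\\
$\theta_i$, $\omega_i$, $g_i$ & transfer function, largest increment, defect\\
$E$, $\Gamma$ & critical subspace, defect of the network\\
$D_t(r)$ & largest distance at time $t$ over all drives\\
$\Delta_t$ & largest distance at time $t$ for a given drive\\
$c$, $C$ & positive constants that may change between formulas\\
$\asymp$ & equality up to positive constant factors
\end{tabular}

\section{Introduction}

An echo state network (ESN) is a recurrent network of which only the readout is trained \cite{jaeger}. For this to work, the state must eventually be determined by the input. This requirement is the echo state property (ESP). The usual way to secure it is to make the update a strict contraction, which imposes exponential forgetting on every input.

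Mayer proposed to avoid this fixed time scale by working at $s_{\max}=1$ \cite{neco,mayer,morph}. In \cite{mayer} he proved that the ESP survives there for the transfer functions
\begin{equation}
\tanh z \qquad\mbox{and}\qquad \tfrac12 z-\tfrac14\sin 2z , \label{two}
\end{equation}
with a bound of order $k^{1/2}t^{-1/4}$ on the distance of two states. He also pointed out that it fails for a linear transfer function. His one neuron experiments show power law forgetting for some inputs and exponential forgetting for others.

Three questions remain. Which transfer functions give the ESP at the critical point? What is the true law of forgetting? How does that law depend on the input?

The purpose of this paper is to answer them. Theorem 1 is a necessary and sufficient condition for the ESP when $s_{\max}\le1$, together with two-sided bounds on the forgetting time. It shows, for instance, that a single $\tanh$ neuron can give the ESP to an otherwise linear orthogonal network. Theorem 2 gives the exact exponent and constant of the worst case power law for each matrix. Theorems 3 and 4 concern generic critical matrices. They determine the logarithm of the distance, up to constant factors, for individual inputs and for stationary inputs.

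Sect.~\ref{sec:mot} fixes the definitions and recalls the known conditions. Sect.~\ref{sec:crit} introduces the relevant quantities by means of examples, and sect.~\ref{sec:weak} provides the basic contraction estimate. The theorems are in sects.~\ref{sec:main} and \ref{sec:input}. Three longer steps are placed in the appendix.

\section{Motivation}\label{sec:mot}

The network is
\begin{equation}
z_t=Wx_{t-1}+I_t,\qquad x_{t,i}=\theta_i(z_{t,i}),\qquad i=1,\dots,k. \label{net}
\end{equation}
Each $\theta_i:\R\to\R$ is nondecreasing and 1-Lipschitz. No smoothness is required. Let
\[
D_t(r)=\sup\{\nm{\delta_t}:\ \nm{y_0-x_0}\le r,\ I_1,\dots,I_t\in\R^k\}.
\]

\head{Definition.} The network has the {\bf ESP} if $D_t(r)\to0$ for every $r>0$.
\medskip

This is uniform state contraction for all input matrices at once. Upper bounds on $D_t$ therefore hold for every $w^{in}$. Lower bounds use arbitrary drives in general. For $\tanh$ and similar functions they are attained with zero input (sect.~\ref{sec:transfer}), and then they also hold for every $w^{in}$.

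For $\tanh$ the standard conditions are as follows.
\begin{itemize}
\item[\sf C1] The ESP fails if the spectral radius of $W$ exceeds one \cite{jaeger}.
\item[\sf C2] It holds if $s_{\max}<1$ \cite{jaeger}, or if this is true after a diagonal change of coordinates \cite{buehner,yildiz}.
\item[\sf C3] It holds if $s_{\max}=1$ \cite{mayer}.
\end{itemize}
The later criteria for general transfer functions in \cite{grig,singh,gokhale} certify a strict contraction, so they exclude power law forgetting. Related sufficient conditions of small gain type are known for Lur'e systems \cite{gilmore}.

{\em From now on $s_{\max}\le1$.} Since the $\theta_i$ may differ, Theorems 1 and 2 also cover the whole boundary of {\sf C2}. Indeed, for $B={\rm diag}(d_i)$ with $d_i>0$, the vector $Bx_t$ obeys eq.~\ref{net} with the matrix $BWB^{-1}$ and the transfer functions $d_i\theta_i(z/d_i)$.

\section{Critical reservoirs with regard to transfer function and input}\label{sec:crit}

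\subsection{Transfer functions}\label{sec:transfer}

For $h\ge0$ define
\[
\omega_i(h)=\sup_z\,[\theta_i(z+h)-\theta_i(z)],\qquad g_i(h)=h-\omega_i(h),
\]
and extend both as odd functions. The function $\omega_i$ is nondecreasing and 1-Lipschitz, hence so is the {\bf defect} $g_i$. It takes the place of the cover function of \cite{mayer}. Neuron $i$ is called {\bf dissipative} if $g_i(h)>0$ for all $h>0$. Linear, rectified linear and softplus neurons are not dissipative.

For the functions in eq.~\ref{two}, $\omega(h)$ equals $2\tanh(h/2)$ and $(h+|\sin h|)/2$, respectively. In both cases the neuron is dissipative and
\begin{equation}
g(h)=h^3/12+O(h^5). \label{cubic}
\end{equation}

Every difference of two trajectories is {\bf admissible} in the sense that
\[
\delta_{t,i}\mbox{ lies between }0\mbox{ and }\omega_i(h_{t,i}),\qquad h_t=W\delta_{t-1}.
\]
In particular $\nm{\delta_t}$ never increases. The {\bf extremal} admissible sequence is $\delta_t=\omega(W\delta_{t-1})$, where $\omega$ acts entrywise. It satisfies
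\begin{equation}
D_t(\nm{\delta_0})\ge\nm{\delta_t}. \label{extremal}
\end{equation}
To see this, note that the drive can place $z_t$ anywhere. So each step can be realized up to an arbitrarily small error, and the nonexpansive map $\omega\circ W$ does not amplify these errors.

If every $\theta_i$ is odd, and concave on $[0,\infty)$, then $\omega_i(h)=2\theta_i(h/2)$. In that case zero input and $y_0=-x_0=\delta_0/2$ realize the extremal sequence exactly.

\subsection{Examples with a single neuron}

Take $k=1$, $W=1$ and $\theta=\tanh$. Then $D_t(r)$ is the $t$-th iterate of $\omega$ at $r$. By eq.~\ref{cubic}, $\omega(h)^{-2}=h^{-2}+1/6+o(1)$ for small $h$, so $D_t(r)\sim\sqrt{6/t}$. This classical calculation suggests that the exponent $1/4$ is not optimal.

Now add a small constant input $\sigma>0$. The fixed point has $z\sim(3\sigma)^{1/3}$, where the slope is about $1-(3\sigma)^{2/3}$. Forgetting becomes exponential, at a rate set by the input.

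\subsection{Relation to other input dependent approaches}

Manjunath and Jaeger \cite{manjunath} defined the ESP relative to an input and gave sufficient conditions for it. Mean field calculations show that input stabilizes large random networks \cite{massar}. Closest to sect.~\ref{sec:input} is the work of Chandra and Magnasco \cite{chandra} on unitary convolutional networks. They obtained the exponent $2/3$ for constant and for resonant forcing from steady states, perturbation theory and simulations. Theorem 4 is a general law for eq.~\ref{net} in which this exponent appears as one case.

\subsection{From one neuron to many: the critical subspace}

An eigenvalue of $W$ of modulus one, and any complex eigenvector belonging to it, is called {\bf critical}. Put
\[
E=\{v\in\R^k:\nm{W^kv}=\nm v\}.
\]
The following facts about the unitary part of a contraction are standard.

\head{Lemma 1:} {\em $E$ is a subspace on which $W$ acts orthogonally, and $W^TWv=v$ for $v\in E$. It contains the real and imaginary parts of all critical eigenvectors. The complement $E^\perp$ is invariant, and there $W$ has spectral radius less than one.}

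\head{Proof:} The sets $E_j=\{v:\nm{W^jv}=\nm v\}$ are the kernels of the positive semidefinite matrices ${\bf 1}-(W^j)^TW^j$. They decrease, and $E_{j+1}=\{v\in E_1:Wv\in E_j\}$. So they are constant from their first repetition on, which gives $E=\bigcap_jE_j$. Thus $W$ maps $E$ isometrically onto itself, and $W^TW={\bf 1}$ on $E$. It follows that $W^TE=E$ and $WE^\perp\subset E^\perp$. Powers of $W$ preserve the norm of a critical eigenvector, and hence the norms of its real and imaginary parts. These therefore lie in $E$, and $W|_{E^\perp}$ has no critical eigenvalue. \QED

The {\bf defect of the network} is
\[
\Gamma(r)=\min_{v\ {\rm critical\ eigenvector}}\ \ \max_{i:\,v_i\ne0}\ g_i(r).
\]
The minimum is attained because there are finitely many possible supports. If $E=\{0\}$, put $\Gamma(r)=r$. In all cases $\Gamma$ is nondecreasing and $\Gamma(r)\le r$.

\section{Weak contraction over several time steps}\label{sec:weak}

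The proofs of {\sf C2} and {\sf C3} show that the distance shrinks at each step. This is false if some neurons are not dissipative, so one has to consider a window of $L$ steps. For every admissible sequence, $\nm{h_s}\le\nm{\delta_{s-1}}$ gives
\begin{equation}
\nm{\delta_0}^2-\nm{\delta_L}^2\ \ge\ \sum_{s=1}^L\sum_{i=1}^k\,(h_{s,i}^2-\delta_{s,i}^2). \label{loss}
\end{equation}
With $h=|h_{s,i}|$ and $\delta=|\delta_{s,i}|$, each term satisfies
\begin{equation}
h^2-\delta^2\ge(h-\delta)^2,\qquad h^2-\delta^2\ge g_i(h)\,(2h-g_i(h))\ge h\,g_i(h). \label{term}
\end{equation}
For $\delta_0\ne0$ call $\ell=1-\nm{\delta_L}^2/\nm{\delta_0}^2$ the {\bf relative loss} of the window. In the spirit of LaSalle's invariance principle, a small loss forces the difference to follow an orbit in $E$.

\head{Lemma 2:} {\em Let $L\ge k$ and $\eta>0$. There is $\ell_0>0$, depending only on $W$, $L$ and $\eta$, such that $\ell\le\ell_0$ implies}
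\[
\big\lVert h_s/\nm{\delta_0}-W^sv\big\rVert\le\eta\quad(1\le s\le L)\quad\mbox{\em for some unit vector }v\in E.
\]

\head{Proof:} Eqs.~\ref{loss} and \ref{term} give $\nm{\delta_s-h_s}\le\sqrt\ell\,\nm{\delta_0}$. So $h_s$ and $\delta_s$ are within $L\sqrt\ell\,\nm{\delta_0}$ of $W^s\delta_0$. Suppose there were counterexamples with $\ell\to0$. Along a subsequence $\delta_0/\nm{\delta_0}\to v$. Then $\nm{W^Lv}=1$, so $v\in E$, and $h_s/\nm{\delta_0}\to W^sv$. This is a contradiction. \QED

\section{Necessary and sufficient condition for a critical ESN}\label{sec:main}

\subsection{The condition}

\head{Theorem 1:} {\em Let $s_{\max}\le1$. The network has the ESP if and only if every critical eigenvector has a nonzero entry at a dissipative neuron. Moreover, there is $c>0$, depending only on $W$, such that for all $r>0$ and $t\ge0$
\begin{equation}
D_t(r)\ge r-t\sqrt k\,\Gamma(r),\qquad D_k(r)\le r-c\,\Gamma(cr). \label{both}
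\end{equation}
Consequently the halving time $\tau(r)=\inf\{t:D_t(r)\le r/2\}$ satisfies}
\[
\frac{r}{2\sqrt k\,\Gamma(r)}\ \le\ \tau(r)\ \le\ k\left\lceil\frac{r}{2c\,\Gamma(cr/2)}\right\rceil .
\]

\head{Summary of the proof:} The lower bound follows the least damped eigenvector. For the upper bound, every orbit in $E$ meets a sufficiently damped neuron within $k$ steps. This is the eigenvector test for observability \cite{hautus}, applied at each scale $r$.

\head{Proof:} The lower bound is trivial if $E=\{0\}$. Otherwise choose an eigenvector that attains $\Gamma(r)$, and let $\delta_0$ be a multiple of norm $r$ of its real or imaginary part. The vectors $W^s\delta_0$ have norm $r$ and vanish outside the support of that eigenvector. Hence
\[
\nm{\omega(W^s\delta_0)-W^s\delta_0}\le\sqrt k\,\Gamma(r).
\]
Since $\omega\circ W$ is nonexpansive, the extremal sequence satisfies $\nm{\delta_t-W^t\delta_0}\le t\sqrt k\,\Gamma(r)$. Now apply eq.~\ref{extremal}.

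For the upper bound, let $A$ be a set of neurons that meets the support of every critical eigenvector. For a unit vector $v\in E$, the span of $Wv,\dots,W^kv$ is a nonzero subspace of $E$, invariant by the Cayley--Hamilton theorem. Its complexification contains a critical eigenvector, so it does not vanish on $A$. By compactness there is $\gamma\in(0,1]$ such that, for all such $A$ and $v$,
\begin{equation}
\max_{1\le s\le k,\ i\in A}|(W^sv)_i|\ge\gamma. \label{obs}
\end{equation}
Take $\ell_0$ from Lemma 2 with $L=k$ and $\eta=\gamma/2$, and put $c=\min(\gamma,\ell_0)/8$.

If $\nm{\delta_0}\le r/2$, there is nothing to prove. Let $r/2<\nm{\delta_0}\le r$. If $\ell>\ell_0$, then $\nm{\delta_0}^2-\nm{\delta_k}^2\ge\ell_0r^2/4$. If $\ell\le\ell_0$, use eq.~\ref{obs} with
\[
A=\{i:g_i(\gamma r/4)\ge\Gamma(\gamma r/4)\}.
\]
By Lemma 2, $|h_{s,i}|\ge\gamma r/4$ for some $i\in A$ and $s\le k$. Eqs.~\ref{loss} and \ref{term} then give $\nm{\delta_0}^2-\nm{\delta_k}^2\ge(\gamma r/4)\,\Gamma(\gamma r/4)$. In both cases
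\[
r-\nm{\delta_k}\ge\frac{\nm{\delta_0}^2-\nm{\delta_k}^2}{2r}\ge c\,\Gamma(cr).
\]
This proves eq.~\ref{both}. While the distance exceeds $r/2$, it therefore drops by at least $c\,\Gamma(cr/2)$ every $k$ steps, and the bounds on $\tau$ follow.

If $\Gamma(r)>0$ for all $r>0$, all halving times are finite and the ESP holds. If $\Gamma(r)=0$ for some $r>0$, then $D_t(r)=r$ for all $t$, even with a fixed pair of initial states. Finally, the $g_i$ are nondecreasing and finite in number. So $\Gamma$ is positive everywhere exactly when the support of each critical eigenvector contains a dissipative neuron. \QED

Condition {\sf C3} is the special case in which all neurons use one of the functions of eq.~\ref{two}. At the other extreme, suppose that no critical eigenvector vanishes at the first neuron. Then $\theta_1=\tanh$ gives the ESP whatever the other transfer functions are.

\subsection{The exact power law}

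Fix $p>0$, put $q=2+p$, and suppose that the limits
\[
a_i=\lim_{h\downarrow0}g_i(h)/h^{1+p}\in[0,\infty]
\]
exist. Let $E_*$ be the invariant subspace of those $v\in E$ whose orbit vanishes at all neurons with $a_i=\infty$. Define
\[
Q(v)=\sum_{i:\,a_i<\infty}a_i|v_i|^q,\qquad \bar Q(v)=\lim_{L\to\infty}\frac1L\sum_{s=1}^LQ(W^sv),\qquad m=\min_{v\in E_*,\,\nm v=1}\bar Q(v).
\]
The powers of $W|_E$ are equidistributed in their closure, which is a compact group. So $\bar Q$ exists on $E$ and is an average over that group. It is continuous and $W$-invariant. By equicontinuity the convergence is uniform on the unit sphere of $E$.

\head{Theorem 2:} {\em If $E_*\ne\{0\}$ and $m>0$, then for every $r>0$}
\[
\lim_{t\to\infty}t^{1/p}D_t(r)=(p\,m)^{-1/p}.
\]

\head{Summary of the proof:} A small difference moves quickly along an orbit in $E$ and shrinks slowly. As in the classical averaging method, its loss is governed by $\bar Q$, which gives the upper bound. For the lower bound one shows that an extremal sequence started at a minimizer of $\bar Q$ stays close to the orbit of that minimizer.

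\head{Proof:} Let $0<m'<m$. We claim that for every sufficiently large $L$ there is $r_0>0$ such that all admissible sequences satisfy
\begin{equation}
\nm{\delta_0}^2-\nm{\delta_L}^2\ge2Lm'\nm{\delta_0}^q\qquad\mbox{if }\nm{\delta_0}\le r_0. \label{avg}
\end{equation}
Take $L\ge k$ so large that $\sum_{s=1}^LQ(W^sv)>Lm'$ for all unit vectors $v\in E_*$. Suppose that eq.~\ref{avg} fails for sequences with $\rho=\nm{\delta_0}\to0$. Their relative losses tend to zero. By Lemma 2, along a subsequence, $h_s/\rho\to W^sv$ for $1\le s\le L$ and a unit vector $v\in E$.

Divide eq.~\ref{loss} by $\rho^q$. By eq.~\ref{term}, a term with $(W^sv)_i\ne0$ has lower limit at least $2a_i|(W^sv)_i|^q$. The sum is at most $2Lm'$, so no such term has $a_i=\infty$. The vectors $Wv,\dots,W^kv$ span the whole orbit of $v$, hence $v\in E_*$. But then $\sum_{s=1}^LQ(W^sv)\le Lm'$ contradicts the choice of $L$. This proves the claim.

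Eq.~\ref{avg} gives $D_L(r)<r$ for small $r$. By eq.~\ref{both}, $\Gamma$ is positive and the ESP holds. So all differences with $\nm{\delta_0}\le r$ are below $r_0$ after a common finite time. From then on, as long as they are nonzero,
\[
\nm{\delta_{s+L}}^{-p}\ge\nm{\delta_s}^{-p}\big(1-2Lm'\nm{\delta_s}^p\big)^{-p/2}\ge\nm{\delta_s}^{-p}+pLm'.
\]
Letting $m'\uparrow m$ gives $\limsup t^{1/p}D_t(r)\le(pm)^{-1/p}$. The matching lower bound is proved in app.~\ref{app:lower}. \QED

The hypotheses determine $p$. Suppose that each dissipative neuron has $g_i(h)\sim c_ih^{1+p_i}$ with $c_i,p_i>0$, and put $p_i=\infty$ for the other neurons. If the ESP holds and $E\neq\{0\}$, then Theorem 2 applies with
\[
p=\max_{v\ {\rm critical\ eigenvector}}\ \ \min_{i:\,v_i\ne0}\ p_i .
\]
Indeed, a maximizing eigenvector shows that $E_*\ne\{0\}$. If $m$ were zero, a nonzero orbit in $E$ would vanish at all neurons with $p_i\le p$. The same would hold for a critical eigenvector in its complex span, contrary to the definition of $p$.

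\head{Corollary 1:} {\em Let each neuron use one of the functions of eq.~\ref{two}, and let $W$ have a critical eigenvalue. Then
\[
D_t(r)\sim\sqrt{\frac6{\mu t}},\qquad \mu=\min_{v\in E,\,\nm v=1}\ \lim_{L\to\infty}\frac1L\sum_{s=1}^L\sum_{i=1}^k(W^sv)_i^4\ \in[1/k,1].
\]
For $\tanh$ one also has $D_t(r)\le\big(r^{-2}+t/(6k)\big)^{-1/2}$ at all times. The constant $6k$ is optimal for every $k$.}

\head{Proof:} By eq.~\ref{cubic}, $p=2$ and $m=\mu/12$. For the second claim, differentiate
\[
\coth x-1/x=\sum_{j\ge1}\frac{2x}{x^2+\pi^2j^2}
\]
to obtain $x^{-2}-\sinh^{-2}x\le1/3$, that is, $\coth^2x\ge x^{-2}+2/3$. Thus $\omega(h)^2\le h^2/(1+h^2/6)$. The right side is concave and increasing in $h^2$, so Jensen's inequality gives $\nm{\delta_t}^{-2}\ge\nm{\delta_{t-1}}^{-2}+1/(6k)$. Permutation matrices have $\mu=1/k$, which shows optimality. \QED

As an example, let $W$ rotate the plane by an angle that is not a multiple of $\pi/2$. Two $\tanh$ neurons give $\mu=3/4$ and $D_t\sim\sqrt{8/t}$. One $\tanh$ neuron and one linear neuron give $m=1/32$ and $D_t\sim4/\sqrt t$.

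\section{Forgetting under a given input}\label{sec:input}

For a fixed input let $\Delta_t=\sup_{x_0,y_0}\nm{y_t-x_t}$, $t\ge1$. Two assumptions are made throughout this section.
\begin{itemize}
\item[\sf T] All neurons use the same bounded $\theta$ with $\theta(0)=0$. There are $p,c_0,C_0>0$ such that, for $z\ne z'$ and $\zeta=\max(|z|,|z'|)$,
\[
e^{-C_0\zeta^p}\le\frac{\theta(z)-\theta(z')}{z-z'}\le1-c_0\min(1,\zeta^p).
\]
\item[\sf N] $W$ has a critical eigenvalue, no critical eigenvector has a zero entry, and no ratio of two distinct critical eigenvalues is a root of unity.
\end{itemize}
It suffices to check the bounds of {\sf T} for $\theta'(z)$ with $\zeta=|z|$, because at least a quarter of the interval between $z$ and $z'$ has modulus at least $\zeta/2$. Thus {\sf T} holds for $\tanh$ and $\arctan$ with $p=2$, and for $z/(1+|z|)$ with $p=1$.

Assumption {\sf N} holds for almost every $W\in SO(k)$. Indeed, under Haar measure the rotation angles have a joint density, and the distribution of $W$ is invariant under conjugation.

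Under {\sf T}, $\nm{\delta_1}$ is bounded and $g(h)\ge c_0h\min(1,(h/2)^p)$. By eq.~\ref{both}, $\nm{\delta_t}^{-p}$ grows by at least a fixed amount every $k$ steps. So for every input
\begin{equation}
\Delta_t\le Ct^{-1/p}. \label{unif}
\end{equation}
In particular, an undriven trajectory is within $Cj^{-1/p}$ of zero after $j$ steps. Comparison with the undriven trajectory through $x_{s-j}$ gives
\begin{equation}
\nm{x_s}\le Cj^{-1/p}+\nm{I_{s-j+1}}+\dots+\nm{I_s}. \label{small}
\end{equation}

Now fix any one trajectory $x_s$ and write $b_s=\min(1,\nm{z_s}^p)$. For every second trajectory with the same input, {\sf T} gives
\begin{equation}
h_{s,i}^2-\delta_{s,i}^2\ge c_0\,h_{s,i}^2\min(1,|z_{s,i}|^p). \label{local}
\end{equation}
The difficulty is that $h_s$ and $z_s$ may be concentrated on different neurons. Under {\sf N} this happens only rarely, as is shown in app.~\ref{app:window}.

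\head{Lemma 3:} {\em For each $\epsilon\in(0,1)$ there are $L$ and $C$, depending only on $W$, $\theta$ and $\epsilon$, with the following property. In every window of length $L$ with relative loss $\ell$, the bound $b_s\le C\ell$ holds for all but at most $\epsilon L$ times $s$.}

\subsection{Individual input sequences}

\head{Theorem 3:} {\em There are constants $c,C,\zeta_0>0$, depending only on the network, such that the following holds for every input, every trajectory and every $t\ge1$.
\begin{itemize}
\item[(a)] If the input is scalar and $w^{in}$ has no zero entry, then
\[
\Delta_t\le C\min\Big\{t^{-1/p},\ \exp\Big(-c\sum_{s=1}^tb_s\Big)\Big\}.
\]
\item[(b)] If $W$ is orthogonal, or if $\nm{z_s}\le\zeta_0$ for $1\le s\le t$, then
\[
\Delta_t\ge c\,t^{-1/p}\exp\Big(-C\sum_{s=1}^t\nm{z_s}^p\Big).
\]
Here the constants do not depend on $w^{in}$.
\end{itemize}}

\head{Summary of the proof:} Lemma 3 controls $z_s$ at one time of each window. A scalar input can be read off at any neuron, and this carries the control to the end of the window. For (b) one follows a perturbation of size $t^{-1/p}$ that starts in $E$.

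\head{Proof:} (a) Take $L$ from Lemma 3 with $\epsilon=1/2$, and consider the window $1,\dots,L$ with $\delta_0\neq0$. We show that $b_L\le C\ell$. This is trivial if $\ell>1/2$.

Otherwise, for each $s$ there is a neuron $i$ with $h_{s,i}^2\ge\nm{\delta_0}^2/(2k)$. By eqs.~\ref{loss} and \ref{local}, $\min(1,|z_{s,i}|^p)\le C\ell$. For $s\ge2$ we have
\[
w^{in}_iu_s=z_{s,i}-(Wx_{s-1})_i,\qquad\nm{x_{s-1}}\le\nm{z_{s-1}}.
\]
Hence $\nm{z_s}\le C(|z_{s,i}|+\nm{z_{s-1}})$, and so $b_s\le C(\ell+b_{s-1})$. Starting at a time supplied by Lemma 3, at most $L$ applications give $b_L\le C\ell$.

Shifting the window yields $\nm{\delta_s}\le e^{-cb_s}\nm{\delta_{s-L}}$ for $s>L$. Multiply these bounds along the residue class modulo $L$ on which the sum of the $b_s$ with $L<s\le t$ is largest. Since $\nm{\delta_1}\le C$ and $b_s\le1$, this gives
\[
\nm{\delta_t}\le C\exp\Big(-\frac cL\sum_{s=1}^tb_s\Big).
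\]
The triangle inequality and eq.~\ref{unif} complete the proof of (a).

(b) Choose $\delta_0\in E$ with $\nm{\delta_0}=\zeta_0t^{-1/p}$. By {\sf T}, each entry of $\delta_s$ is the corresponding entry of $h_s$ times a factor in $[e^{-\beta_s},1]$, where $\beta_s=C_0(\nm{z_s}+\nm{\delta_0})^p$. Moreover
\[
\sum_{s=1}^t\beta_s\le2^pC_0\Big(\zeta_0^p+\sum_{s=1}^t\nm{z_s}^p\Big).
\]
For orthogonal $W$ we have $\nm{\delta_s}\ge e^{-\beta_s}\nm{\delta_{s-1}}$, and the claim follows.

In the other case we use an invariant cone. Let $P$ be the orthogonal projection onto $E$. By Lemma 1 it commutes with $W$, and $E^\perp$ has a norm with $\nm\cdot\le\nm\cdot_*\le C_1\nm\cdot$ in which $W$ contracts by a factor $\lambda<1$. Suppose that
\[
\nm{({\bf 1}-P)\delta_{s-1}}_*\le\nm{P\delta_{s-1}}=a,
\]
as is true for $s=1$. Then $\nm{\delta_s-h_s}\le2\beta_sa$, so
\[
\nm{P\delta_s}\ge(1-2\beta_s)a,\qquad\nm{({\bf 1}-P)\delta_s}_*\le(\lambda+2C_1\beta_s)a.
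\]
Since $\beta_s\le C_0(2\zeta_0)^p$, for small $\zeta_0$ the supposition carries over to the next step, and $\nm{P\delta_s}\ge e^{-4\beta_s}\nm{P\delta_{s-1}}$. \QED

\head{Corollary 2:} {\em Let $W$ be orthogonal, let the input be scalar and bounded, and let $w^{in}$ have no zero entry. Then for large $t$
\[
-\log\Delta_t\asymp\log t+\sum_{s=1}^t\nm{z_s}^p .
\]
Thus $\Delta_t$ lies between two powers of $t$ if and only if the sum is $O(\log t)$. It decays exponentially if and only if $\liminf t^{-1}\sum_{s\le t}u_s^2>0$.}

\head{Proof:} The $z_s$ are bounded, so $b_s\asymp\nm{z_s}^p$ and Theorem 3 gives the formula. Next, $|u_s|\le C(\nm{z_s}+\nm{z_{s-1}})$ for $s\ge2$. Conversely, by eq.~\ref{small}, for each fixed $j$ the mean of $\nm{z_s}$ over $s\le t$ is at most $Cj^{-1/p}+o(1)$ plus $j+1$ times the mean of $\nm{I_s}$. So the means of $|u_s|$ and $\nm{z_s}$ tend to zero along the same subsequences. By boundedness, the same is true of the means of $u_s^2$ and $\nm{z_s}^p$. \QED

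\subsection{Stationary input}

For stationary input the rate can be computed from the response of the {\em linear} network. Define
\[
\xi_s=\sum_{j=1}^sW^{s-j}I_j,\qquad\nu(s)=\max_{1\le j\le s}\big(\EE\nm{\xi_j}^2\big)^{1/2}.
\]
The input may now have any dimension, and $w^{in}$ is arbitrary.

\head{Theorem 4:} {\em Let $(I_t)_{t\in\mathbb Z}$ be stationary and ergodic with $0<\nu(1)\le1$. Put $M=(1+p)(2+p)$ and assume that
\begin{equation}
\big(\EE\nm{\xi_s}^M\big)^{1/M}\le K\nu(s)\qquad(s\ge1). \label{moment}
\end{equation}
Let $T$ be the largest integer with $T\nu(T)^p\le1$. Then almost surely
\[
\limsup_{t\to\infty}\frac1t\log\Delta_t\le-\frac cT .
\]
If $W$ is orthogonal, or if $\nm{I_t}\le\sigma_0$ almost surely, then also
\[
\liminf_{t\to\infty}\frac1t\log\Delta_t\ge-\frac CT .
\]
The positive constants $c,C,\sigma_0$ depend only on $W$, $\theta$ and $K$.}

\head{Summary of the proof:} Over $T$ steps the network stays comparable to its linearization, while older input contributes at most $CT^{-1/p}$. So $\nm{z_s}^p$ is typically of order $1/T$, and this is the loss per step.

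\head{Proof:} By eq.~\ref{unif}, the trajectories started at zero at time $-j$ converge as $j\to\infty$. The limit $x_s$ is a measurable function of the input that commutes with the time shift, so it is stationary and ergodic. App.~\ref{app:stat} shows that this trajectory satisfies
\begin{equation}
\EE\nm{z_0}^p\le C/T,\qquad \Pr(b_0\ge c_1/T)\ge2\epsilon, \label{size}
\end{equation}
where $C,c_1,\epsilon>0$ depend only on $W$, $\theta$ and $K$.

Call a time $s$ active if $b_s\ge c_1/T$. By the ergodic theorem the active times have density at least $2\epsilon$. Take $L$ from Lemma 3 and cut time into consecutive windows of length $L$. The windows with more than $\epsilon L$ active times have lower density at least $\epsilon$. In each of them, Lemma 3 gives a relative loss of at least $c/T$ for every nonzero difference $y-x$. Together with $\nm{\delta_1}\le C$ this proves the first bound.

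The second bound follows from Theorem 3(b), the ergodic theorem and eq.~\ref{size}. If $W$ is not orthogonal, choose first $j$ large and then $\sigma_0$ small in eq.~\ref{small} to ensure $\nm{z_s}\le\zeta_0$. \QED

Eq.~\ref{moment} holds for every centered Gaussian input, with $K$ depending only on $p$. It is unchanged when the input is multiplied by an amplitude $\sigma$. If $\nu(s)\asymp\sigma s^H$, the forgetting rate for small $\sigma$ is
\[
1/T\asymp\sigma^{p/(1+pH)}.
\]
Two bounded examples follow, to which both bounds apply.
\begin{itemize}
\item Let the drive be i.i.d., centered and bounded, with a component in $E$ that is not almost surely zero. Variances add, so $H=1/2$, and Hoeffding's inequality gives eq.~\ref{moment}. For $\tanh$ the rate is of order $\sigma$.
\item Let $I_t=\sigma w\cos(\alpha t+\varphi)$ with $w\ne0$ and $\varphi$ uniform on the closure of $\alpha\mathbb Z$ modulo $2\pi$. Let $w_\alpha$ be the component of $w$ in the eigenspace of $e^{{\rm i}\alpha}$, taken as zero if this is not an eigenvalue. Summing the geometric series gives
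\[
\xi_s=\sigma s\,{\rm Re}\big(e^{{\rm i}(\alpha s+\varphi)}w_\alpha\big)+O(\sigma).
\]
So eq.~\ref{moment} holds, with $H=1$ if $w_\alpha\ne0$ and $H=0$ otherwise. For $\tanh$ the rates are of order $\sigma^{2/3}$ and $\sigma^2$.
\end{itemize}

\section{Summary, Discussion and Outlook}

At the critical point the ESP is decided by the supports of the critical eigenvectors and the defects of the neurons. The same data give the exponent of the slowest forgetting, and an average over the critical orbits gives its constant. For $\tanh$, the time needed to reach a distance $\epsilon$ is at most $\lceil6k/\epsilon^2\rceil$, compared with the order $k^2/\epsilon^4$ that follows from \cite{mayer}.

Sect.~\ref{sec:input} also bears on the input anticipating networks of \cite{neco}. Take the second function of eq.~\ref{two}, and suppose that an expected input keeps all $z_{t,i}$ in $\pi/2+\pi\mathbb Z$. Deviations from the expected state then obey eq.~\ref{net} with the transfer function $z/2+\frac14\sin2z$, driven by the unexpected part of the input. On $[-1,1]$ this function agrees with one that satisfies {\sf T} with $p=2$. So, under {\sf N} and as long as the deviations stay in that range, it is the unexpected part of the input that sets the memory time.

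Some assumption like {\sf N} is needed. If $W$ is the identity and one $\tanh$ neuron receives no input, that neuron forgets by a power law whatever the input is. An input dependent law for all degenerate matrices is not obtained here, nor are the exact constants in Theorem 4.

\appendix

\section{The constant of Theorem 2 is attained}\label{app:lower}

Let $v\in E_*$ be a unit vector with $\bar Q(v)=m$, and put $v_s=W^sv$. Consider the extremal sequence with $\delta_0=Rv$, and let $\alpha_s=\langle\delta_s,v_s\rangle$. By Lemma 1, $\langle h_s,v_s\rangle=\alpha_{s-1}$. Since $v_s$ vanishes where $a_i=\infty$,
\begin{equation}
\alpha_{s-1}-\alpha_s=\sum_{i:\,a_i<\infty}g_i(h_{s,i})\,v_{s,i}. \label{alpha}
\end{equation}
All sums over $i$ below are restricted to these neurons.

\subsection{The direction is preserved}

Fix $0<\epsilon<\min(1,m)$. Choose $L$ so large that eq.~\ref{avg} is available with $m'=m-\epsilon$ and that $\sum_{s=j+1}^{j+L}Q(v_s)\le L(m+\epsilon)$ for all $j$. Let $R\le r_0$ be so small that
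\[
g_i(h)\le(a_i+\epsilon)h^{q-1},\qquad g_i(h)\le\epsilon h\qquad(0\le h\le R,\ a_i<\infty).
\]
Consider a window $j+1,\dots,j+L$ with $\rho=\nm{\delta_j}>0$, and put $A=\rho^2-\nm{\delta_{j+L}}^2$. Eqs.~\ref{loss}, \ref{term} and \ref{avg} give
\[
\sum_{s,i}|h_{s,i}|\,g_i(|h_{s,i}|)\le\frac A{2-\epsilon},\qquad L\le\frac A{(2-\epsilon)(m-\epsilon)\rho^q}.
\]
Also $g_i(h)\le(h\,g_i(h))^{1-1/q}(a_i+\epsilon)^{1/q}$ and $\sum_i|v_{s,i}|^q\le1$. Sum eq.~\ref{alpha} over the window and apply H\"older's inequality:
\begin{align*}
\alpha_j-\alpha_{j+L}&\le\Big(\frac A{2-\epsilon}\Big)^{1-1/q}\big(L(m+2\epsilon)\big)^{1/q}\\
&\le\kappa\,\frac A{2\rho}\ \le\ \kappa\,(\nm{\delta_j}-\nm{\delta_{j+L}}),\qquad
\kappa=\frac2{2-\epsilon}\Big(\frac{m+2\epsilon}{m-\epsilon}\Big)^{1/q}.
\end{align*}
The resulting inequality is trivially true if $\rho=0$.

Adding consecutive windows gives $\nm{\delta_s}-\alpha_s\le(\kappa-1)R$ whenever $L$ divides $s$. Inside a window $\nm{\delta_s}$ does not increase, and $\alpha_s$ changes by $O(LR^{1+p})$. Since $\kappa\to1$ as $\epsilon\to0$, it follows that $\sup_s(\nm{\delta_s}-\alpha_s)=o(R)$ as $R\to0$. Finally $\nm{\delta_s-\alpha_sv_s}^2=\nm{\delta_s}^2-\alpha_s^2$, so
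\[
\delta_s=\alpha_sv_s+o(R)\qquad\mbox{uniformly in }s.
\]

\subsection{The amplitude}

Insert $h_s=\alpha_{s-1}v_s+o(R)$ into eq.~\ref{alpha}. For $|h|\le R$ we have $g_i(h)=a_i|h|^ph+o(R^{1+p})$. Hence, uniformly in $s$,
\[
\alpha_s=\alpha_{s-1}-|\alpha_{s-1}|^p\alpha_{s-1}Q(v_s)+o(R^{1+p}).
\]
Fix $\beta\in(0,1)$. If $\alpha_{s-1}\ge\beta R$ and $R$ is small, then $\alpha_s>0$ and
\begin{equation}
\alpha_s^{-p}=\alpha_{s-1}^{-p}+p\,Q(v_s)+o(1), \label{step}
\end{equation}
again uniformly in $s$.

Now fix $B>0$, choose $\beta$ with $(\beta B)^{-p}>B^{-p}+pm$, and put $R=Bt^{-1/p}$ with $t\to\infty$. If $s\le t$ and $\alpha_0,\dots,\alpha_{s-1}\ge\beta R$, then summing eq.~\ref{step} gives
\[
\alpha_s^{-p}\le t\,\big(B^{-p}+pm+o(1)\big)<(\beta R)^{-p}.
\]
By induction this holds up to $s=t$. Since $R\le r$ for large $t$, eq.~\ref{extremal} yields
\[
\liminf_{t\to\infty}t^{1/p}D_t(r)\ge(B^{-p}+pm)^{-1/p}.
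\]
Let $B\to\infty$. \QED

\section{Proof of Lemma 3}\label{app:window}

We use the Skolem--Mahler--Lech theorem \cite{lech} in the following form. Let $c_j$ and $\lambda_j$ be finitely many nonzero complex numbers, with no ratio $\lambda_j/\lambda_l$ ($j\ne l$) a root of unity. Then the nonempty sum $\sum_jc_j\lambda_j^s$ vanishes for only finitely many $s\in\mathbb N$.

Expand a unit vector $v\in E$ in critical eigenvectors belonging to distinct eigenvalues. By {\sf N}, each entry of $W^sv$ is a sum of this form. So there are $L_v$ and $\eta_v>0$ such that
\[
\min_i|(W^sv)_i|>2\eta_v
\]
for all but at most $\epsilon L_v/2$ of the times $1,\dots,L_v$. The same is true in a neighborhood of $v$. Cover the unit sphere of $E$ by finitely many such neighborhoods. Let $\eta$ be the smallest $\eta_v$ and $L'$ the largest $L_v$ that occurs.

Every orbit on the sphere can be cut into consecutive pieces of these lengths. Therefore $\min_i|(W^sv)_i|>2\eta$ fails for at most $\epsilon L/2+L'$ of the times $1,\dots,L$. Choose $L\ge\max(k,2L'/\epsilon)$, and take $\ell_0$ from Lemma 2.

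If $\ell>\ell_0$, then $b_s\le\ell/\ell_0$ for all $s$. Otherwise, Lemma 2 shows that outside at most $\epsilon L$ times, $|h_{s,i}|\ge\eta\nm{\delta_0}$ for every $i$. At such times eqs.~\ref{loss} and \ref{local} give $c_0\eta^2\min(1,|z_{s,i}|^p)\le\ell$ for every $i$. Hence $b_s\le k^{p/2}\ell/(c_0\eta^2)$. \QED

\section{Size of the stationary state}\label{app:stat}

It remains to prove eq.~\ref{size}. Since $\nu(T+1)\le\nu(T)+\nu(1)\le2\nu(T)$, the definition of $T$ gives
\begin{equation}
2^{-p-1}\le T\nu(T)^p\le1. \label{scale}
\end{equation}
Assumption {\sf T} implies $\nm{\theta(z)-z}\le C_0\nm z^{1+p}$. Put $Z=T^{1/p}\nm{z_0}$ and $q=2+p$.

\subsection{Upper estimate}

Let $x'_s$ be the trajectory with the same drive and $x'_0=0$, and put $\xi_0=0$. Then
\[
\nm{x'_s-\xi_s}\le\nm{x'_{s-1}-\xi_{s-1}}+C_0\nm{\xi_s}^{1+p}.
\]
Furthermore $\nm{x_{T-1}-x'_{T-1}}\le CT^{-1/p}$, by eq.~\ref{unif} or, for $T=1$, by boundedness. As $z_T-\xi_T=W(x_{T-1}-\xi_{T-1})$, we get
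\[
\nm{z_T}\le CT^{-1/p}+\nm{\xi_T}+C_0\sum_{s<T}\nm{\xi_s}^{1+p}.
\]
Take $L^q$ norms. By eqs.~\ref{moment} and \ref{scale}, the right side is then at most
\[
CT^{-1/p}+K\nu(T)+C_0T(K\nu(T))^{1+p}\le C'T^{-1/p}.
\]
Stationarity gives $\EE Z^q\le C$, which implies the first part of eq.~\ref{size}.

\subsection{Lower estimate}

Unfolding eq.~\ref{net} gives
\[
\xi_s=x_s-W^sx_0-\sum_{j=1}^sW^{s-j}\big(\theta(z_j)-z_j\big).
\]
Since $\nm{x_j}\le\nm{z_j}$, for $s\le T$ it follows that
\[
\EE\nm{\xi_s}\le T^{-1/p}\big(2\,\EE Z+C_0\,\EE Z^{1+p}\big).
\]
Choose $s\le T$ with $\EE\nm{\xi_s}^2=\nu(T)^2$. H\"older's inequality and eq.~\ref{moment} give $\EE\nm{\xi_s}\ge K^{-M/(M-2)}\nu(T)$. With eq.~\ref{scale} this yields $\EE(Z+Z^{1+p})\ge c_2$ for a constant $c_2>0$.

Choose $c_3\in(0,1)$ with $c_3+c_3^{1+p}\le c_2/2$. By H\"older's inequality and $\EE Z^q\le C$,
\[
c_2/2\le\EE\big[(Z+Z^{1+p})\,1_{\{Z\ge c_3\}}\big]\le C\,\Pr(Z\ge c_3)^{1/q}.
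\]
On the event $Z\ge c_3$ we have $b_0\ge c_3^p/T$. This is the second part of eq.~\ref{size}. \QED

\end{document}
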